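# Self-Training Is Statistically Complete under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Shen, Chen and Ma showed that consistency regularization recovers classes from unlabeled data under two hypotheses: the classes expand, and some hypothesis class of small capacity contains an accurate classifier that is stable under augmentation. We prove a converse. Suppose that the classes expand, inputs have $b$ bits, and some statistical test can certify the *number* of classes from $n$ unlabeled examples. Then a suitable hypothesis class exists, with log-cardinality $O(n^2b^2)$. The exponent of $n$ is optimal. It follows that, for every family of distributions with expanding classes, three problems have polynomially equivalent sample complexity: certifying the number of classes, supervised learning on augmented data, and self-training without labels. We also show that cross-validation remains valid without labels. For an arbitrary learning algorithm that uses $m$ examples, any labeling of $O(m\log(1/\varepsilon)+1/\varepsilon)$ points that the algorithm can learn under augmentation is nearly constant on each true class. This second result needs no capacity bound, no margin, and no bound on the input size.

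## 1 Introduction

Input consistency regularization learns from unlabeled data by asking a model to give the same answer on all augmentations of an example (Miyato et al., 2018; Sohn et al., 2020). Wei et al. (2021) explained its success through a property of the data called *expansion*: every set $V$ containing at most half of class $i$ satisfies

$$P_i(\text{neighborhood of }V)\ge(1+\gamma)P_i(V).$$

Under expansion, a classifier that is consistent on the population must be nearly constant on each class.

Turning this into a finite-sample guarantee takes a second hypothesis. Some class of small capacity must contain a classifier that is both accurate and consistent. In Wei et al. (2021), this is a network with bounded weights and large robust all-layer margin. The hypothesis is sufficient, but its cost has been unclear. There might be data for which no such class exists, although a spectral method or a generative model establishes the class structure from few examples. There might also be data that are easy to learn with labels, under any augmentation, and out of reach for self-training.

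This paper rules out both possibilities, up to polynomial factors. Our main result starts from a weak notion of success. A *counting test* sees unlabeled examples and outputs one bit. It should accept the $K$-class distributions of interest and reject every mixture of fewer than $K$ expanding distributions. It need not classify any point. We prove that an $n$-sample counting test yields a hypothesis class of log-cardinality $O(n^2b^2)$ on which self-training succeeds, where $b$ is the input length (Theorem 3.4). A supervised learner that works on augmented data also yields such a class (Theorem 3.5). Both implications reverse. Thus small capacity characterizes when these problems have polynomial sample complexity (Corollary 3.7).

The main idea is that expansion can be written as an inequality about *pairs* of examples. A Bayesian observer who has seen enough data regards future examples as nearly independent. The observer's predictive distribution therefore inherits the expansion of the true classes. If this distribution has no robust classifier, two of its classes touch and merge into a single expanding class. The counting test must then reject a distribution that it cannot tell apart from the data.

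Our second result dispenses with the hypothesis class. We score a proposed labeling of the unlabeled sample by the cross-validation error of an arbitrary learning algorithm, under the worst choice of augmentations. With high probability, every labeling with a small score is nearly constant on the true classes (Theorem 4.1). No classifier needs to be consistent on the population.

These results concern sample complexity. We do not give efficient algorithms, and we do not show that the hypothesis class in Theorem 3.4 consists of small networks.

Our contributions are thus: 1) a converse to the guarantee for self-training, with an optimal quadratic loss; 2) an equivalence between counting, supervised learning and self-training for arbitrary families with expanding classes; and 3) a label-free error bound that holds for every learning algorithm.

### 1.1 Additional related work

Expansion was introduced for co-training by Balcan et al. (2004). Since Wei et al. (2021), it has been used for subpopulation shift (Cai et al., 2021), contrastive learning (HaoChen et al., 2021) and weak-to-strong generalization (Lang et al., 2024). These works give sufficient conditions for particular objectives. Saunshi et al. (2022) show that analyses of contrastive learning can be vacuous if they ignore the function class. We know of no earlier result deriving a suitable function class from the success of an arbitrary test on unlabeled data.

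The closest results in spirit are the equivalences between refutation and supervised learning (Vadhan, 2017; Kothari and Livni, 2018) and the characterization of testable learning by Gollakota et al. (2023). They start from labeled examples and a given hypothesis class.

Several of our tools are known. Conditioning to reduce correlations is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The relation between robust error and matchings appears in Bhagoji et al. (2019). Theorem 3.5 adapts the minimax and voting arguments of Feige et al. (2015) and Montasser et al. (2020). The proof of Theorem 4.1 uses a standard PAC-Bayesian change of measure.

Scoring a clustering by how well it can be learned goes back at least to Lange et al. (2004). Gadetsky and Brbić (2023) use such scores to recover human labelings, and Qiu et al. (2026) analyze a related coherence objective. Theorem 4.1 gives an error bound for a score of this kind that is valid for every learner.

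## 2 Preliminaries and notations

The input space $\mathcal X$ is finite, and there are $K\ge2$ classes. We write $b=\log(K|\mathcal X|)$, so $b=O(d+\log K)$ for images with $d$ pixels. Logarithms are natural, sample sizes are positive integers, and $C$ denotes absolute constants.

Each input has an arbitrary set of augmentations $\mathcal B(x)\subseteq\mathcal X$ containing $x$. For $V\subseteq \mathcal X$, put

$$\mathcal B(V)=\bigcup_{x\in V}\mathcal B(x),\qquad \mathcal N(V)=\{x:\mathcal B(x)\cap\mathcal B(V)\ne\emptyset\}.$$

Sets $U,V$ are *detached* if $\mathcal B(U)\cap\mathcal B(V)=\emptyset$.

**Definition 2.1 (Expansion).** Let $\gamma\in(0,1]$. A distribution $Q$ on $\mathcal X$ is *$\gamma$-expanding* if $Q(\mathcal N(V))\ge(1+\gamma)Q(V)$ whenever $Q(V)\le1/2$.

This is $(1/2,1+\gamma)$-expansion in the terminology of Wei et al. (2021).

**Assumption 2.2.** A *task* is a distribution $P$ on $\mathcal X\times[K]$ in which every class has probability at least $\rho$ and every class-conditional distribution is $\gamma$-expanding. Throughout, $\mathcal F$ is an arbitrary nonempty family of tasks.

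For a classifier $G:\mathcal X\to[K]$, let $A_y(G)$ be the set of $x$ such that $G$ equals $y$ on all of $\mathcal B(x)$. These $K$ sets are pairwise detached. The *consistency loss* and *robust error* are

$$R(G)=P\Big(x\notin\bigcup_yA_y(G)\Big),\qquad \mathrm{Rob}_P(G)=\Pr_{(x,y)\sim P}\big(x\notin A_y(G)\big).$$

The robust error bounds both the consistency loss and the ordinary error. Hats denote empirical versions on an unlabeled sample.

## 3 Completeness of self-training for unsupervised learning

### 3.1 Three measures of complexity

Each of the following quantities depends on $\mathcal F$ and may be infinite.

**Definition 3.1 (Capacity).** $\mathrm{Cap}(\varepsilon)$ is the least value of $\log|\mathcal H|$ over sets $\mathcal H$ of classifiers such that every $P\in\mathcal F$ has some $G\in\mathcal H$ with $\mathrm{Rob}_P(G)\le\varepsilon$.

**Definition 3.2 (Counting complexity).** A possibly randomized test on unlabeled examples is *$\kappa$-valid* if it accepts with probability at most $1/3$ under every mixture of at most $K-1$ distributions that are $\kappa$-expanding. Let $n_{\rm count}(\kappa)$ be the least sample size of a $\kappa$-valid test that accepts with probability at least $2/3$ under every $P\in\mathcal F$.

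For $K=2$, the test only has to reject the hypothesis that the data form one expanding class.

**Definition 3.3 (Supervised complexity).** An *augmented version* of $P$ is the law of $(z,y)$, where $(x,y)\sim P$ and $z\in\mathcal B(x)$ is drawn from a fixed conditional distribution given $(x,y)$. Let $m_{\rm sup}(\varepsilon)$ be the least number of labeled examples with which some possibly randomized learner attains expected error at most $\varepsilon$ on every augmented version of every $P\in\mathcal F$.

Here training and test examples have the same distribution, and the error is the ordinary one.

Given a hypothesis class $\mathcal H$, self-training solves an empirical form of the unsupervised objective of Wei et al. (2021):

$$\min_{G\in\mathcal H}\ \widehat R(G)\quad\text{subject to}\quad \widehat P(A_y(G))\ge\rho/4\ \text{ for all }y\in[K].\tag{3.1}$$

### 3.2 Equivalence of counting, supervised learning and self-training

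Our main theorem states that counting the classes is possible only when a small hypothesis class separates them robustly.

**Theorem 3.4.** Suppose Assumption 2.2 holds. For $\varepsilon\in(0,1)$, let $\kappa=\varepsilon\gamma\rho^3/32$. Then

$$\mathrm{Cap}(3\varepsilon)\le \frac{C\,n_{\rm count}(\kappa)^2\,b^2}{\varepsilon^2\rho^8}.$$

Separation of the classes is not assumed. It is part of the conclusion.

The theorem applies in particular to the family of all tasks that a given valid test accepts with probability at least $2/3$. Taking a union over $2^\ell$ tests adds at most $\ell$ to the log-cardinality. Hence a single hypothesis class of polynomial capacity serves every task that is accepted by some $\kappa$-valid $n$-sample test with an $\ell$-bit description.

Labels do not take us beyond small capacity either.

**Theorem 3.5.** For $\varepsilon\in(0,1)$, we have $\mathrm{Cap}(9\varepsilon)\le Cb\,\big(b\,m_{\rm sup}(\varepsilon)+\log(1/\varepsilon)\big)$.

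The reverse implications follow from the argument of Wei et al. (2021) and a union bound.

**Proposition 3.6.** Suppose Assumption 2.2 holds, $\varepsilon\le1/2$, and $\mathcal H$ attains $\mathrm{Cap}(\varepsilon)<\infty$. Put $n(\delta)=\lceil C(\mathrm{Cap}(\varepsilon)+\log(K/\delta))/\varepsilon\rceil$.

1. Suppose $\varepsilon\le\gamma\rho/250$. Given $n(\delta)$ unlabeled examples from any $P\in\mathcal F$, with probability at least $1-\delta$, (3.1) is feasible and every minimizer has robust error at most $21\varepsilon/\gamma$ after a permutation of its labels.
2. If $\kappa\in(0,1]$ and $\varepsilon\le\kappa\rho/250$, then $n_{\rm count}(\kappa)\le n(1/3)$.
3. $m_{\rm sup}(8\varepsilon)\le n(\varepsilon)$.

**Corollary 3.7.** Consider a sequence of families $\mathcal F_d$ for which $b$, $1/\gamma$ and $1/\rho$ are polynomially bounded in $d$. The following are equivalent, where each statement ranges over all inverse-polynomial $\varepsilon$ or $\kappa$ and concerns large $d$.

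1. $n_{\rm count}(\kappa)$ is polynomially bounded.
2. $m_{\rm sup}(\varepsilon)$ is polynomially bounded.
3. $\mathrm{Cap}(\varepsilon)$ is polynomially bounded.
4. For some hypothesis class and polynomially many unlabeled examples, (3.1) attains robust error $\varepsilon$ up to permutation, with probability at least $2/3$ under every task in $\mathcal F_d$.

*Proof.* Theorems 3.4 and 3.5 show that 1 and 2 each imply 3. Proposition 3.6 shows that 3 implies the other three. Finally, with fixed tie-breaking, (3.1) has at most $e^{nb}$ possible outputs on $n$ examples. These outputs and their $K!$ relabelings show that 4 implies 3, since $K\le1/\rho$. ∎

The square in Theorem 3.4 is necessary.

**Example 3.8 (A quadratic gap).** Let $K=2$ and let $N$ be large and even. The inputs are the pairs $(u,\pm)$ and the points $z_u$ for $u\in[N]$, together with two points $h_+,h_-$. Set

$$\mathcal B((u,\pm))=\{(u,\pm),\,z_u,\,h_\pm\},$$

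and let $\mathcal B(x)=\{x\}$ for the other inputs. Each $J\subset[N]$ of size $N/2$ defines a task with two equally likely classes, uniform on $J\times\{+\}$ and on $J^c\times\{-\}$. Then $\gamma=1$, $b=O(\log N)$, and

$$n_{\rm count}(\kappa)\le C\sqrt N/\kappa,\qquad \mathrm{Cap}(1/4)\ge N/8-\log(N+1).$$

Section A.5 proves these claims. The example also marks the limits of the equivalence. The label of a clean input can be read from its sign, although the capacity is exponential in $b$. So accuracy on clean inputs alone, with no certificate and no augmentation, does not imply small capacity.

### 3.3 Proof sketch for Theorem 3.4

Draw $P$ from any prior on $\mathcal F$ and reveal about $n^2b$ labeled examples. Let $\nu$ be the predictive distribution of the next example. Its entropy is at most $b$ and decreases on average as examples are revealed. At a typical time the decrease is tiny, which forces the next $n$ examples to be nearly independent with law $\nu$. The counting test therefore accepts $\nu$.

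An average of expanding distributions need not expand. However, if $U,V$ are detached and $S$ is the rest of the space, expansion gives $P_i(U)P_i(V)\le P_i(S)/\gamma$. The left side is the probability of an event involving two examples. Near-independence thus transfers the inequality to $\nu$, for all $U,V$ at once.

If $\nu$ has no robust classifier, a substantial part of one class can be matched to neighbors in another. The union of these two classes then expands. After deleting a little mass, $\nu$ becomes a mixture of $K-1$ expanding distributions, which the test must reject.

So $\nu$ has a robust classifier. It is described by the revealed examples, using $O(n^2b^2)$ bits, and it works for a constant fraction of the posterior. A covering argument finishes the proof.

## 4 Cross-validation without labels

The bounds above depend on the input length. We now give a guarantee that does not, and that is nearly linear in the number of examples a supervised learner uses.

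Let $\mathcal A$ be any possibly randomized algorithm that maps $m$ labeled examples to a classifier. Let $(x_j,y_j^\star)_{j\le n}$ be independent draws from a task, with the labels $y^\star$ hidden.

**Definition 4.0.** For a proposed labeling $y\in[K]^n$, define

$$\mathrm{CV}(y)=\max_{z_1\in\mathcal B(x_1),\dots,z_n\in\mathcal B(x_n)}\ \Pr\Big[\mathcal A\big((z_i,y_i)_{i\in I}\big)(z_j)\ne y_j\Big].$$

The probability is over the coins of $\mathcal A$ and independent uniform choices of $I\in[n]^m$ and $j\in[n]$.

This score is computed without true labels. It controls the distance from $y$ to a labeling that is constant on each class,

$$\mathrm{mis}(y)=\min_{\sigma:[K]\to[K]}\frac1n\,\#\{j:y_j\ne\sigma(y_j^\star)\}.$$

**Theorem 4.1.** Suppose Assumption 2.2 holds, $\varepsilon,\delta\in(0,1/2]$, and

$$n\ge\frac{192}{\gamma}\max\Big\{m\log\frac K\varepsilon,\ \frac{K\log K+\log(1/\delta)}{\varepsilon}\Big\}.$$

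For any fixed algorithm $\mathcal A$, with probability at least $1-\delta$, all $y\in[K]^n$ satisfy

$$\mathrm{mis}(y)\le\frac{288}{\gamma}\,\mathrm{CV}(y)+3\varepsilon.$$

To cluster the sample, minimize $\mathrm{CV}$ over labelings that use each label at least $\rho n/2$ times. The true labeling is eligible except with probability $Ke^{-\rho n/8}$. The minimizer then has $\mathrm{mis}\le288\,\mathrm{CV}(y^\star)/\gamma+3\varepsilon$. If this is below $\rho/2$, the optimal map $\sigma$ is onto and hence a permutation. In this way the error that $\mathcal A$ would attain with true labels on the augmented sample is matched, up to a factor $O(1/\gamma)$ and an additive $3\varepsilon$, with no labels.

One consequence is that consistency on the *training set* is enough for any class of bounded ordinary VC dimension.

**Corollary 4.2.** Let $K=2$, and let $\mathcal H$ have VC dimension $v\ge1$. Suppose $n\ge C(v\log^2(2/\varepsilon)+\log(1/\delta))/(\gamma\varepsilon)$. With probability at least $1-\delta$, every $G\in\mathcal H$ satisfies

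$$\mathrm{mis}\big(G(x_1),\dots,G(x_n)\big)\le \frac C\gamma\big(\widehat R(G)+\varepsilon\big).$$

*Proof.* Let $\mathcal A$ be empirical risk minimization over $\mathcal H$, with $m=\lceil Cv\log(2/\varepsilon)/\varepsilon\rceil$. The relative VC inequality implies that, on any labeled distribution, its expected error is at most twice the best error in $\mathcal H$ plus $\varepsilon$ (Boucheron et al., 2005, Section 5). Put $y_j=G(x_j)$. For any augmentations $z_j$, the classifier $G$ errs on at most a fraction $\widehat R(G)$ of the pairs $(z_j,y_j)$. Thus $\mathrm{CV}(y)\le2\widehat R(G)+\varepsilon$, and Theorem 4.1 applies. ∎

This corollary cannot be obtained by first bounding the population loss $R(G)$. Robust losses can fail to generalize even at VC dimension one (Montasser et al., 2019).

The proof of Theorem 4.1 takes another route. If a labeling splits a class, expansion supplies many pairs of differently labeled points that share an augmentation. Sending both points of each pair to the shared augmentation creates label noise, which no algorithm can predict. The two points of a pair need not both occur in the sample.

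## 5 Conclusion

For expanding classes, consistency regularization is a statistically complete method. It succeeds with polynomially many unlabeled examples exactly when the number of classes can be certified, and exactly when supervised learning on augmented data is possible, with polynomially many examples. Two questions remain open here. One is whether a counting test yields a learner whose sample size is independent of $b$. The other is which conditions allow the hypothesis class of Theorem 3.4 to be implemented by networks of polynomial size.

## A Proofs for completeness

### A.1 Auxiliary lemmas

We begin with four elementary facts. The first is the local-to-global step of Wei et al. (2021), in the form we need.

**Lemma A.1.** Let $Q$ be $\gamma$-expanding. Let $A_1,\dots,A_k$ be pairwise detached, and let $S$ be the complement of their union. Then any union of some of the $A_j$ with mass at most $1/2$ has mass at most $Q(S)/\gamma$. Moreover,

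$$1-\max_jQ(A_j)\le3Q(S)/\gamma.$$

*Proof.* Such a union $V$ has $\mathcal N(V)\subseteq V\cup S$, which gives the first claim.

Suppose $A_1$ has the largest mass. Put $A_2,A_3,\dots$ into a group, stopping when the next set would take the group's mass above $1/2$. If this happens, the group together with $A_1$ has mass above $1/2$, so the remaining sets have total mass below $1/2$. Apply the first claim to the group and to the remaining sets. This gives $1-Q(A_1)\le(1+2/\gamma)Q(S)$. ∎

Two labeled points $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and $\mathcal B(x)\cap\mathcal B(x')\ne\emptyset$. A *matching* for a labeled distribution $\nu$ is a symmetric nonnegative measure $M$ on ordered conflicting pairs whose first marginal is at most $\nu$. We write $|M|$ for its total mass.

**Lemma A.2.** Every labeled distribution $\nu$ has a matching $M$ and pairwise detached sets $A_y\subseteq\{x:\nu(x,y)>0\}$ such that $\nu\{(x,y):x\notin A_y\}\le|M|$. In particular, some classifier has $\mathrm{Rob}_\nu\le|M|$.

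*Proof.* Choose $M$ of maximum mass, with marginal $\overline M$, and let $A_y=\{x:\overline M(x,y)<\nu(x,y)\}$. If two of these sets were not detached, we could add mass to a conflicting pair. For $x\notin A_y$ we have $\nu(x,y)=\overline M(x,y)$, which gives the inequality. For the last claim, assign label $y$ to all of $\mathcal B(A_y)$. ∎

Next, a standard pruning argument turns approximate expansion into exact expansion.

**Lemma A.3.** Let $q$ be a measure on $\mathcal X$ of mass $w>0$. Let $\theta\in(0,1]$ and $0\le\xi\le w/24$. Suppose that all detached $U,V$, with $S=\mathcal X\setminus(U\cup V)$, satisfy

$$\min\{q(U),q(V)\}\le q(S)/\theta+\xi.\tag{A.1}$$

Then deleting a set of mass at most $5\xi$ and normalizing gives a $(\theta/8)$-expanding distribution.

*Proof.* Write $\partial U=\mathcal N(U)\setminus U$. Choose $U$ of maximum mass subject to $q(U)\le2w/3$ and $q(\partial U)\le\theta q(U)/8$. The empty set is eligible.

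The complement of $\mathcal N(U)$ is detached from $U$ and has mass at least $w/4\ge3q(U)/8$. So (A.1) gives $3q(U)/8\le q(U)/8+\xi$, that is, $q(U)\le4\xi$. Delete $\mathcal N(U)$, which has mass at most $5\xi$.

Suppose the result does not expand. Then some $V$ disjoint from $\mathcal N(U)$ has $0<q(V)\le w/2$ and $q(\partial V\setminus\mathcal N(U))<\theta q(V)/8$. Now $q(U\cup V)\le4\xi+w/2\le2w/3$, and

$$\partial(U\cup V)\subseteq\partial U\cup\big(\partial V\setminus\mathcal N(U)\big).$$

Thus $U\cup V$ is eligible, contradicting the choice of $U$. ∎

In the last lemma, "error" may mean either ordinary or robust error.

**Lemma A.4.** Let $\mathcal D$ be a set of labeled distributions. Suppose that for every finitely supported prior on $\mathcal D$ there is a list of at most $L$ classifiers such that, with prior probability at least $1/4$, some member has error at most $2\varepsilon$. Then there is a single list, of log-cardinality at most $\log L+C(b+\log(1/\varepsilon))$, that contains a classifier of error at most $3\varepsilon$ for every member of $\mathcal D$.

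*Proof.* Round each of the $e^b$ probabilities of a distribution down to a multiple of $\varepsilon e^{-b}$. Keep one member of $\mathcal D$ for each pattern that occurs. This gives an $\varepsilon$-net $\mathcal D_0$ in total variation, with $\log|\mathcal D_0|\le e^b\log(1+e^b/\varepsilon)$.

Apply the hypothesis repeatedly to the uniform prior on those members of $\mathcal D_0$ that do not yet have a classifier of error at most $2\varepsilon$. None remain after $1+4\log|\mathcal D_0|$ rounds. Take the union of the lists. Passing from a distribution to its representative changes any error by at most $\varepsilon$. ∎

### A.2 Proof of Theorem 3.4

We may assume $n=n_{\rm count}(\kappa)$ is finite. Fix a test attaining it, and set

$$\eta=\frac{\varepsilon\rho^4}{300n},\qquad T=\lceil4b/\eta^2\rceil.$$

Draw $P$ from a finitely supported prior on $\mathcal F$. Given $P$, let $W_1,W_2,\dots$ be independent labeled examples from $P$. Choose $t$ independently and uniformly in $\{0,\dots,T-1\}$, and let $s=(W_1,\dots,W_t)$ be the *history*. Let $\nu_s^{(k)}$ be the law of the next $k$ examples given $s$, and put $\nu_s=\nu_s^{(1)}$.

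**Claim A.5.** With probability at least $1/2$, the history satisfies

$$\mathrm{TV}(\nu_s^{(2)},\nu_s^{\otimes2})\le\eta,\qquad \mathrm{TV}(\nu_s^{(n)},\nu_s^{\otimes n})\le n\eta.\tag{A.2}$$

*Proof.* The conditional entropies $h_t=H(W_{t+1}\mid W_1,\dots,W_t)$ lie in $[0,b]$. Telescoping gives $\mathbb E_t[h_t-h_{t+j}]\le jb/T$. By exchangeability and the chain rule,

$$\mathbb E\,\mathrm{KL}\big(\nu_s^{(k)}\,\|\,\nu_s^{\otimes k}\big)=\sum_{j=0}^{k-1}\mathbb E_t[h_t-h_{t+j}]\le\frac{k^2b}{2T}.$$

By the inequalities of Markov and Pinsker, the total variation distance is at most $k\sqrt{b/T}\le k\eta/2$ with probability at least $3/4$. Apply this with $k=2$ and $k=n$. ∎

Fix a history satisfying (A.2), and write $\nu=\nu_s$. Let $q_i=\nu(\cdot,i)$. Its mass $w_i$ is a posterior average of class probabilities, so $w_i\ge\rho$.

**Claim A.6.** Let $U,V$ be detached, let $S=\mathcal X\setminus(U\cup V)$, and put $e_i=w_i-\max\{q_i(U),q_i(V)\}$. Then

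$$e_i\le\frac{4q_i(S)}{\gamma\rho}+\frac{3\eta}{\rho}.$$

*Proof.* By Lemma A.1, every task satisfies

$$P(U\times\{i\})\,P(V\times\{i\})\le\min\{P(U\times\{i\}),P(V\times\{i\})\}\le P(S\times\{i\})/\gamma.$$

The posterior mean of the left side is the $\nu_s^{(2)}$-probability of a product event. Hence (A.2) gives

$$q_i(U)q_i(V)\le q_i(S)/\gamma+\eta.$$

If $q_i(S)\ge w_i/3$, then $e_i\le3q_i(S)$ and the claim holds. Otherwise the larger of $q_i(U)$ and $q_i(V)$ is at least $\rho/3$, so the smaller is at most $3(q_i(S)/\gamma+\eta)/\rho$. The claim follows because $e_i$ equals the smaller one plus $q_i(S)$. ∎

**Claim A.7.** Some classifier $G_s$ has $\mathrm{Rob}_\nu(G_s)\le\varepsilon$.

*Proof.* Suppose not. Lemma A.2 gives a matching of mass greater than $\varepsilon$. Since $K\le1/\rho$, some ordered pair of distinct labels $(i,j)$ carries matching mass greater than $\varepsilon\rho^2$. Let $q=q_i+q_j$. We show that, for all detached $U,V$,

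$$\min\{q(U),q(V)\}\le\frac{e_i+e_j}{\varepsilon\rho^2}.\tag{A.3}$$

If the maxima defining $e_i$ and $e_j$ are attained on the same set, the other set has $q$-mass at most $e_i+e_j$. Otherwise, say the maximum for $i$ is attained on $U$ and the maximum for $j$ on $V$. No conflicting pair $((x,i),(x',j))$ has both $x\in U$ and $x'\in V$. Therefore

$$\varepsilon\rho^2<q_i(U^c)+q_j(V^c)=e_i+e_j,$$

and the right side of (A.3) exceeds one. This proves (A.3).

By Claim A.6, $q$ satisfies (A.1) with

$$\theta=\frac{\varepsilon\gamma\rho^3}{4},\qquad \xi=\frac{6\eta}{\varepsilon\rho^3}=\frac{\rho}{50n}.$$

The same claim shows that each $q_l$ with $l\notin\{i,j\}$ satisfies (A.1) with these parameters. Each of these $K-1$ measures has mass at least $\rho\ge24\xi$, so Lemma A.3 applies to all of them. The total mass deleted is at most $5K\xi\le1/(10n)$.

Since $\theta/8=\kappa$, we obtain a mixture $Q$ of $K-1$ distributions that are $\kappa$-expanding. It lies within total variation $1/(10n)$ of the input marginal of $\nu$.

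The law $\nu_s^{(n)}$ is a mixture of laws $P^{\otimes n}$ with $P\in\mathcal F$. So the test accepts its inputs with probability at least $2/3$. By (A.2), it accepts a sample from $Q^{\otimes n}$ with probability at least $2/3-n\eta-1/10>1/3$. This contradicts validity. ∎

We now finish the proof. The quantity $\mathrm{Rob}_{\nu_s}(G_s)$ is the posterior mean of $\mathrm{Rob}_P(G_s)$. By Claim A.5 and Markov's inequality, with probability at least $1/4$ over $(P,s)$, the history satisfies (A.2) and $\mathrm{Rob}_P(G_s)\le2\varepsilon$.

There are at most $\sum_{t<T}e^{tb}\le e^{Tb}$ histories. The classifiers $G_s$ therefore form a list as required by Lemma A.4, with $L=e^{Tb}$. We conclude that

$$\mathrm{Cap}(3\varepsilon)\le Tb+C\big(b+\log(1/\varepsilon)\big)\le\frac{Cn^2b^2}{\varepsilon^2\rho^8}.\qquad∎$$

### A.3 Proof of Theorem 3.5

Let $m=m_{\rm sup}(\varepsilon)$, and let $\mathcal D$ be the set of all augmented versions of members of $\mathcal F$. Given a finitely supported prior on $\mathcal D$, fix the learner's coins so that its average error is at most $\varepsilon$. The learner now has at most $e^{mb}$ possible outputs. With prior probability at least $1/2$, one of them has error at most $2\varepsilon$. Lemma A.4 gives a list $\mathcal G$ with

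$$\log|\mathcal G|\le C\big(mb+\log(1/\varepsilon)\big)$$

that contains a classifier of error at most $3\varepsilon$ for each member of $\mathcal D$.

Fix $P\in\mathcal F$. Consider the finite game in which one player chooses $G\in\mathcal G$, the other chooses a map $\phi$ with $\phi(x,y)\in\mathcal B(x)$, and the loss is $P(G(\phi(x,y))\ne y)$. Each mixed strategy over $\phi$ defines an augmented version of $P$, so the value is at most $3\varepsilon$. The minimax theorem gives a distribution $\lambda$ on $\mathcal G$ with

$$\mathbb E_{(x,y)\sim P}\ \max_{z\in\mathcal B(x)}\lambda\{G:G(z)\ne y\}\le3\varepsilon.$$

The maximum is thus at most $1/3$ outside a set of probability $9\varepsilon$.

Draw $r=\lceil18b\rceil+1$ classifiers independently from $\lambda$. Consider a pair $(z,y)$ with $\lambda\{G:G(z)\ne y\}\le1/3$. By Hoeffding's inequality, the plurality vote at $z$ differs from $y$ with probability at most $e^{-r/18}<e^{-b}$. There are at most $e^b$ such pairs, so some draw is correct on all of them. Its plurality vote has robust error at most $9\varepsilon$. Hence $\mathrm{Cap}(9\varepsilon)\le r\log|\mathcal G|$. ∎

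### A.4 Proof of Proposition 3.6

Fix any input distribution $Q$. Consider the sets $A_y(G)$ and $\mathcal X\setminus\bigcup_yA_y(G)$ for $G\in\mathcal H$. By Chernoff's inequality and a union bound, with probability at least $1-\delta$ each such set $E$ satisfies

$$\widehat Q(E)\le2Q(E)+\varepsilon,\qquad Q(E)\le2\widehat Q(E)+\varepsilon.\tag{A.4}$$

Work on this event. Call $G$ *admissible* if it is feasible for (3.1) and $\widehat R(G)\le3\varepsilon$.

For a task in $\mathcal F$, some $G\in\mathcal H$ has $R(G)\le\varepsilon$ and $Q(A_y(G))\ge\rho-\varepsilon$ for all $y$. Under the hypothesis of part 1 or part 2, this classifier is admissible by (A.4).

Conversely, suppose that $\varepsilon\le\kappa\rho/250$, that $Q$ is a mixture of $k$ distributions that are $\kappa$-expanding, and that $G$ is admissible. Then $R(G)\le7\varepsilon$ and $Q(A_y(G))\ge\rho/10$ for all $y$. Applying Lemma A.1 to each component gives a map $\sigma:[k]\to[K]$ with

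$$\Pr\big(x\notin A_{\sigma(i)}(G)\big)\le21\varepsilon/\kappa<\rho/10,$$

where $i$ is the component from which $x$ was drawn. A label $y$ outside the image of $\sigma$ would have $Q(A_y(G))<\rho/10$. So $\sigma$ is onto.

Taking $k=K$ and $\kappa=\gamma$ proves part 1. For part 2, accept exactly when an admissible classifier exists. The argument shows that none exists when $k<K$.

For part 3, apply (A.4) to the error sets of the members of $\mathcal H$ under an augmented version of $P$. Some member has error at most $\varepsilon$. So empirical risk minimization has error at most $7\varepsilon$ with probability at least $1-\varepsilon$. ∎

### A.5 Justification for Example 3.8

Any two points in a class share the augmentation $h_+$ or $h_-$, so both classes are $1$-expanding.

A classifier with robust error at most $1/4$ must label at least $3N/4$ of the points $z_u$ according to membership in $J$. By Hoeffding's inequality, one classifier does this for at most $2^Ne^{-N/8}$ sets $J$. There are at least $2^N/(N+1)$ tasks, which gives the capacity bound.

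The counting test draws $n=\lceil C\sqrt N/\kappa\rceil$ examples and accepts if three conditions hold:

- every example has the form $(u,\pm)$;
- each sign has frequency at least $1/3$;
- no $u$ appears with both signs.

Every task is accepted with probability at least $2/3$. Now let $Q$ be $\kappa$-expanding. If $Q$ puts mass at least $\kappa/8$ outside the pairs $(u,\pm)$, or mass below $1/4$ on one sign, then one of the first two conditions fails with probability at least $2/3$.

Otherwise, put $\beta_u=\min\{Q(u,+),Q(u,-)\}$ and $\beta=\sum_u\beta_u$. The sets

$$\{(u,+):Q(u,+)\ge Q(u,-)\}\quad\text{and}\quad\{(u,-):Q(u,-)>Q(u,+)\}$$

are detached. Each has mass at least $1/4-\beta$, and the rest of the space has mass at most $\beta+\kappa/8$. Lemma A.1 gives $\kappa(1/4-\beta)\le\beta+\kappa/8$, so $\beta\ge\kappa/16$.

Among a Poisson$(n/2)$ number of examples, the probability that no $u$ appears with both signs is $\exp(-\sum_u\psi(n\beta_u/2))$, where $\psi(a)=a-\log(2-e^{-a})$. The function $\psi$ is convex, and $\psi(a)\ge(1-e^{-a})^2\ge\min\{a,1\}^2/4$. Hence

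$$\sum_u\psi(n\beta_u/2)\ge N\psi\Big(\frac{n\beta}{2N}\Big)\ge\min\Big\{\frac{C^2}{4096},\frac N4\Big\}.$$

The Poisson number exceeds $n$ with probability $e^{-\Omega(n)}$. For large $C$ and $N$, the test therefore rejects with probability at least $2/3$. ∎

## B Proof of Theorem 4.1

We first show that a labeling rule that splits a class becomes unpredictable under a suitable augmentation.

**Lemma B.1.** Let $(x,y^\star)$ be drawn from a task, and let $g$ be any classifier. There exist a map $\sigma_g:[K]\to[K]$ and a randomized augmentation $z=\phi_g(x,\xi)\in\mathcal B(x)$, with $\xi$ an independent uniform variable, such that every classifier $h$ satisfies

$$\Pr\big(g(x)\ne\sigma_g(y^\star)\big)\le\frac6\gamma\,\Pr\big(h(z)\ne g(x)\big).$$

*Proof.* Apply Lemma A.2 to the law of $(x,g(x))$. We obtain a matching $M$ and detached sets $A_y\subseteq g^{-1}(y)$ whose union misses mass at most $|M|$. Applying Lemma A.1 to each true class gives a map $\sigma_g$ for which the left side is at most $3|M|/\gamma$.

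Regard $M$ as a measure on pairs of inputs. For each unordered matched pair, fix a point $z_{\{x,x'\}}\in\mathcal B(x)\cap\mathcal B(x')$. Given $x$, output $z_{\{x,x'\}}$ with probability $M(x,x')/P(x)$, and output $x$ with the remaining probability. On each matched pair $g(x)\ne g(x')$, so $h(z_{\{x,x'\}})$ disagrees with at least one of the two labels. By symmetry of $M$, we have $\Pr(h(z)\ne g(x))\ge|M|/2$. ∎

We apply this lemma to a classifier trained on part of the sample.

**Step 1: two runs of the learner.** Let $I=(I_1,I_2)$ consist of two independent uniform elements of $[n]^m$. Draw independent coins for two runs of $\mathcal A$, and independent uniform variables $\xi_1,\dots,\xi_n$. Write $\mathbb E'$ for expectation over all these choices, with the sample fixed. For $u=(u_1,u_2)\in[K]^{2m}$, define

$$g=\mathcal A(x_{I_1},u_1),\qquad z_j=\phi_g(x_j,\xi_j),\qquad h=\mathcal A(z_{I_2},u_2).$$

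Let $\lambda=\gamma/12$, and put

$$a_j=\mathbf 1\big(g(x_j)\ne\sigma_g(y_j^\star)\big),\qquad r_j=\mathbf 1\big(h(z_j)\ne g(x_j)\big),\qquad Z(u)=\sum_{j\notin I}(\lambda a_j-r_j).$$

Fix $u$, and condition on $I$, the coins, and $(x_i,y_i^\star,\xi_i)_{i\in I}$. Then $g$ and $h$ are fixed, and the pairs $(a_j,r_j)$ for $j\notin I$ are independent. Lemma B.1 gives $\mathbb Ea_j\le(6/\gamma)\mathbb Er_j$. Since $a_j,r_j\in\{0,1\}$,

$$\mathbb Ee^{\lambda a_j-r_j}\le1+(e^\lambda-1)\mathbb Ea_j-(1-e^{-1})\mathbb Er_j\le1.$$

Thus $e^{Z(u)}$ has conditional expectation at most one.

**Step 2: a bound for all labelings.** Define a distribution $p$ on $[K]^{2m}$, depending only on $y_I^\star$, as follows. Choose a uniform map $\sigma:[K]\to[K]$ and start from $\sigma(y_I^\star)$. Then replace each coordinate, independently with probability $\varepsilon$, by a uniform label.

By Step 1 and Markov's inequality, with probability at least $1-\delta$ over the sample,

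$$\mathbb E'\sum_up(u)e^{Z(u)}\le1/\delta.$$

Fix such a sample and any $y\in[K]^n$, and let $\alpha=\mathrm{mis}(y)$. Keeping only the term $u=y_I$ and applying Jensen's inequality gives

$$\mathbb E'Z(y_I)\le\mathbb E'\log\frac1{p(y_I)}+\log\frac1\delta.$$

For a map $\sigma$ attaining $\mathrm{mis}(y)$, the vectors $y_I$ and $\sigma(y_I^\star)$ differ in $2m\alpha$ coordinates on average. Using $-\log(1-\varepsilon)\le2\varepsilon$, we obtain

$$\mathbb E'Z(y_I)\le K\log K+2m\alpha\log(K/\varepsilon)+4m\varepsilon+\log(1/\delta).\tag{B.1}$$

**Step 3: comparison with the score.** Take $u=y_I$, and define

$$E_g=\#\{j:g(x_j)\ne y_j\},\qquad E_h=\#\{j:h(z_j)\ne y_j\}.$$

We have $\mathbb E'E_g\le n\,\mathrm{CV}(y)$ because $x_j\in\mathcal B(x_j)$. We also have $\mathbb E'E_h\le n\,\mathrm{CV}(y)$, because the vector $z$ is independent of $I_2$ and of the second run's coins. By the triangle inequality,

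$$\sum_{j\notin I}r_j\le E_g+E_h,\qquad \sum_{j\notin I}a_j\ge\#\{j\notin I:y_j\ne\sigma_g(y_j^\star)\}-E_g.$$

To bound the last count, choose a maximal collection of disjoint pairs of indices that have the same true label and different proposed labels. On the unpaired indices, $y$ is constant within each class. So there are at least $\alpha n/2$ pairs.

Each pair avoids $I$ with probability at least $1-4m/n\ge1/2$. Each pair that avoids $I$ contributes at least one to the count, whatever $\sigma_g$ is. Therefore

$$\mathbb E'Z(y_I)\ge\frac{\gamma\alpha n}{48}-3n\,\mathrm{CV}(y).\tag{B.2}$$

The assumption on $n$ gives $2m\log(K/\varepsilon)\le\gamma n/96$. Combining (B.1) and (B.2), and using that assumption once more, we conclude that

$$\alpha\le\frac{288}{\gamma}\mathrm{CV}(y)+\frac{96\big(4m\varepsilon+K\log K+\log(1/\delta)\big)}{\gamma n}\le\frac{288}{\gamma}\mathrm{CV}(y)+3\varepsilon.\qquad∎$$
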